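# A simpler proof of the Geelen–Guenin theorem on packing odd circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geelen and Guenin proved that the packing and covering programs for the odd circuits of a signed graph have integral optimal solutions for all Eulerian edge-capacities if and only if the signed graph has no odd-K₅ minor. We give a shorter proof within their general plan. The most technical step of their argument, which separates three edge-disjoint paths, is replaced by a lemma on unsigned, undirected graphs that needs only one reduction. The minor is then found by a counting argument and a lemma on three odd paths. The only result quoted in the packing argument is Menger's theorem for two paths.

*Key Words:* signed graphs; evenly bipartite; odd-K₅; multicommodity flows.

## 1. INTRODUCTION

Let G be a finite graph, possibly with loops and parallel edges, and let Σ ⊆ E(G). The pair (G, Σ) is a *signed graph*. We write G for it when Σ is understood, and we often identify paths and circuits with their edge sets. An edge, or a set of edges, is *odd* or *even* according to the parity of the number of its edges in Σ. A *cover* is a set of edges that meets all odd circuits. For capacities w ∈ ℤ₊^E(G), the covering and packing problems have the dual linear relaxations

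(P) min { wᵀx : x ≥ 0, and x(C) ≥ 1 for each odd circuit C },

(D) max { ∑ y_C : y ≥ 0, and ∑(y_C : e ∈ C) ≤ w_e for each edge e },

where y is indexed by the odd circuits. If both optima are attained by integral vectors, then G *packs with respect to w*.

Let δ(U) be the set of edges with exactly one end in U ⊆ V(G). The sets Σ △ δ(U) are the *signatures* of G. Replacing Σ by Σ △ δ(U) is called *re-signing* at U. It preserves the parity of every circuit, so every signature is a cover. A *minor* is obtained by re-signing, deleting edges and vertices, and contracting even edges. We write G∖A for deletion and G/F for contraction. The complete graph Kₙ with all edges odd is called *odd-Kₙ*. For unrestricted capacities there is the following theorem, which we shall not use.

**1.1** (Seymour [8]). *A signed graph packs with respect to all nonnegative integral capacities if and only if it has no odd-K₄ minor.*

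Capacities w are *Eulerian* if w(δ({v})) is even for each vertex v, and a graph is *Eulerian* if all its degrees are even. A signed graph that packs with respect to all Eulerian capacities is *evenly bipartite*. Our subject is the following theorem, which was conjectured by Gerards.

**Theorem 1.2** (Geelen and Guenin [2]). *The evenly bipartite signed graphs are exactly those with no odd-K₅ minor.*

Let ν(G) be the largest number of edge-disjoint odd circuits in G, and let τ(G) be the smallest size of a signature. Thus ν(G) ≤ τ(G). The substance of Theorem 1.2 is its unweighted form.

**Theorem 1.3** ([2]). *If G is an Eulerian signed graph with no odd-K₅ minor, then ν(G) = τ(G).*

Applying Theorem 1.2 to 2w gives the next result. Its first assertion is due to Guenin [3].

**Corollary 1.4** ([2]). *If G has no odd-K₅ minor and w ∈ ℤ₊^E(G), then (P) has an integral optimal solution and (D) has a half-integral one.*

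The proof in [2] builds on Guenin's proof [4] of Seymour's theorem and on Schrijver's proof [6] of Guenin's theorem. A textbook account is in [7, Chapter 75], and Abdi and Guenin [1] extend the theorem to odd T-joins with at most two terminals. We keep the plan of [2]: find three odd circuits through one edge of an extremal counterexample, separate them in a minor, and link them to form odd-K₅. For the first step we adapt the short argument of [1, Proposition 2.3]. Our contribution is to the other two steps.

*Separating the circuits.* In [2, 4.5–4.8] this requires an acyclic orientation, which is carried through three different reductions of a signed minor. Lemma 3.1 involves neither signs nor orientations. It keeps only the first of those reductions, which deletes one path and contracts a parallel one. When that reduction does not apply, Menger's theorem already supplies the three paths.

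*Linking the circuits.* In [2, 4.9–4.10] the linking paths are found by a Kempe-type exchange, rerouted along the circuits of a packing, and fitted to a partition of the vertices into four classes. Lemma 4.2 makes the exchange in two signatures at once and counts edges, so no rerouting is needed. The partition also disappears, because Lemma 4.1 is a form of Schrijver's lemma ([6]; see [2, Lemma 4.1]) that has no vertex classes. The last step of its proof, which moves three vertices simultaneously, is the idea used in that lemma.

Section 2 recalls the main application. Sections 3 and 4 contain the whole proof and do not depend on it.

## 2. MULTICOMMODITY FLOWS

Regard each edge d ∈ Σ as a demand for w_d paths between its ends in G∖Σ. An *integer flow* is a list of paths that meets all these demands and uses each edge e ∉ Σ at most w_e times. The *cut-condition* requires that w(δ(U) ∩ Σ) ≤ w(δ(U) − Σ) for all U ⊆ V(G). It is clearly necessary for a flow to exist.

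**Corollary 2.1** ([2]). *If G has no odd-K₅ minor, w is Eulerian, and the cut-condition holds, then there is an integer flow.*

*Proof.* Replace each edge e by w_e copies of the same sign. The cut-condition says that the odd edges form a smallest signature. By Theorem 1.3 there are as many edge-disjoint odd circuits as odd edges. Each of these circuits therefore has exactly one odd edge, and removing these edges leaves the required paths. ∎

## 3. EDGE-DISJOINT PATHS

The graphs in this section are unsigned. For vertices u, v of a path P, let P[u,v] be the subpath between them. Two (x,y)-paths are *internally disjoint* if they share no edge and no vertex other than x and y.

We use Menger's theorem [5] in the following form. If two vertices are joined by two edge-disjoint paths, and no third vertex lies on all paths between them, then they are joined by two internally disjoint paths.

**Lemma 3.1.** *Let x and y be distinct vertices of a graph H that are joined by three edge-disjoint paths. Let certain subsets of E(H) be called large. Suppose that supersets of large sets are large, that every (x,y)-path is large, and that ∅ is not large. Then there are disjoint sets D, F, Z₁, Z₂, Z₃ ⊆ E(H) such that*

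1. *x and y remain distinct in H/F, and Z₁, Z₂, Z₃ are internally disjoint (x,y)-paths of H/F; and*
2. *D is not large, but D ∪ Zᵢ is large for each i.*

*Proof.* We use induction on |E(H)|. The hypotheses pass to any subgraph that contains three edge-disjoint (x,y)-paths. So we may assume that

(∗) any three edge-disjoint (x,y)-paths use all the edges of H.

Let P₁, P₂, P₃ be three such paths. Let z be the first vertex of P₁ after x that lies on every (x,y)-path; possibly z = y. Let H₁ be the union of the paths Pᵢ[x,z], and H₂ the union of the paths Pᵢ[z,y]. These subgraphs share only z, since another common vertex would give an (x,y)-path avoiding z.

By the choice of z, no third vertex lies on all (x,z)-paths of H₁. Hence H₁ contains two internally disjoint (x,z)-paths. When their edges are removed from H₁, the vertices of odd degree are exactly x and z, so a third (x,z)-path remains. We may therefore choose the Pᵢ so that P₂[x,z] and P₃[x,z] are internally disjoint.

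Let v be the first vertex of P₁ after x that lies on P₂ ∪ P₃. Then v is in H₁, and by symmetry we may assume that it lies on P₂[x,z]. Put

Z₁ = P₁[x,v], Z₂ = P₂[x,v], Z₃ = P₃[x,z].

The interiors of these three paths are disjoint from one another and from P₂[v,y]. So if all three are large, the lemma holds with D = ∅ and F = P₂[v,y].

Suppose then that some Zᵢ is not large. Let u be its end other than x, and note that u ≠ y. Put J = Z₁ ∪ Z₂ if i ≤ 2, and J = H₁ if i = 3. In both cases J avoids y and contains an (x,u)-path R that is edge-disjoint from Zᵢ.

Moreover, the edges outside J meet J only at x and u. This is clear if i = 3. If i ≤ 2, it could fail only if P₁[v,y] contained an internal vertex t of Z₂. But then P₁[x,v] ∪ P₂[v,y], P₂[x,t] ∪ P₁[t,y] and P₃ would contain three edge-disjoint (x,y)-paths that use no edge of P₂[t,v], contrary to (∗).

Form H′ from H by deleting the edges of J and the vertices of J other than x and u, and then identifying u with x. Thus H′ is a subgraph of H∖Zᵢ/R. The parts of P₁, P₂, P₃ after their last vertices in J are edge-disjoint (x,y)-paths of H′.

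Call A ⊆ E(H′) large in H′ if A ∪ Zᵢ is large in H. Then ∅ is not large in H′. Every (x,y)-path of H′ is large in H′, because it is an (x,y)-path or a (u,y)-path of H. Apply induction to H′, and then add Zᵢ to the resulting set D and R to the resulting set F. ∎

## 4. EVENLY BIPARTITE GRAPHS

The signatures of G∖A are the sets B − A, where B is a signature of G. If F consists of even edges, the signatures of G/F are the signatures of G that avoid F. Hence deleting an edge lowers τ by 0 or 1, and contraction never lowers τ.

Adding a *copy* of an edge, with the same ends and sign, does not create an odd-K₅ minor. Indeed, we may take the contracted edges to form a forest, and then no two of the contracted or surviving edges are parallel.

A signed graph is *bipartite* if it has no odd circuit. In such a graph, any two paths with the same ends have the same parity.

Indices in the next two lemmas are read modulo 3. In the first, three vertices are distinguished as *roots*. When an edge at a root is contracted, the new vertex takes the place of that root.

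**Lemma 4.1.** *Let s₁, s₂, s₃ be distinct roots in a signed graph G. For each i let Qᵢ be an odd (sᵢ,sᵢ₊₁)-path, and suppose that the union of any two of these paths is bipartite. Then G can be reduced to a triangle on the three roots, with all edges odd, by deleting edges and vertices, contracting even edges, and re-signing at vertices other than the roots.*

*Proof.* We use induction on |E(G)|. First, no vertex v lies on all three paths. Otherwise Qᵢ₋₁[v,sᵢ] and Qᵢ[sᵢ,v] would have the same parity for each i, and the parities of Q₁, Q₂, Q₃ would have an even sum. In particular, sᵢ is not on Qᵢ₊₁. Let sᵢtᵢ be the first edge of Qᵢ.

*Case 1. For some i, say i = 1, the vertex tᵢ is not on Qᵢ₊₁.*

Then t₁ is not a root, so we may re-sign at t₁ to make s₁t₁ even. Contract this edge, and replace Q₁ by Q₁[t₁,s₂]. If t₁ is on Q₃, also replace Q₃ by Q₃[s₃,t₁]; the discarded part is even, since Q₁ ∪ Q₃ is bipartite. All three paths remain odd.

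The two unions involving Q₁ are minors of the old ones, so they remain bipartite. The union of Q₂ and the new Q₃ contained at most one of s₁ and t₁, so the contraction does not affect it. Thus induction applies.

*Case 2. For each i, the vertex tᵢ is on Qᵢ₊₁.*

Then tᵢ is not on Qᵢ₋₁. So t₁, t₂, t₃ are distinct, and the only root that tᵢ can equal is sᵢ₊₁. If tᵢ = sᵢ₊₁ for some i, then Qᵢ is a single edge, so tᵢ₋₁, which lies on Qᵢ, is also a root. Repeating this argument shows that all three paths are single edges, and we are done.

So we may assume that no tᵢ is a root, and re-sign to make the three edges sᵢtᵢ even. The path Qᵢ′ = Qᵢ[tᵢ,tᵢ₋₁] contains no root. It is odd, because the paths

Qᵢ′, Qᵢ[sᵢ,tᵢ₋₁], Qᵢ₋₁[tᵢ₋₁,sᵢ], Qᵢ₋₁

all have the same parity. Delete everything except the three paths Qᵢ′ and the three edges sᵢtᵢ. These edges are now pendant. Contract them, and apply induction to the paths Qᵢ′. ∎

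**Lemma 4.2.** *Let Z₁, Z₂, Z₃ be internally disjoint (x,y)-paths in a signed graph (G, Σ), all of whose edges are even, and let Z be their union. Suppose that, for some integer k,*

τ(G) > k, τ(G∖Z) ≥ k, and τ(G∖Zᵢ) ≤ k for each i.

*Then adding an odd edge xy to G gives a signed graph with an odd-K₅ minor.*

*Proof.* Choose signatures Bᵢ = Σ △ δ(Uᵢ) with x ∉ Uᵢ and |Bᵢ − Zᵢ| ≤ k. Every signature has at least k edges outside Z, so |Bᵢ − Z| = k and Bᵢ ∩ Z ⊆ Zᵢ. For j ≠ i, both Bᵢ and Σ avoid Zⱼ, so Uᵢ contains no vertex of Zⱼ. Hence the set Aᵢ = Uᵢ ∩ V(Z) consists of internal vertices of Zᵢ.

Fix i and put j = i + 1. Let K be the set of vertices that can be reached from Aᵢ in G∖(Bᵢ ∪ Bⱼ). Since Aᵢ ⊆ Uᵢ △ Uⱼ and δ(Uᵢ △ Uⱼ) = Bᵢ △ Bⱼ, we have K ⊆ Uᵢ △ Uⱼ. Therefore

Aᵢ ⊆ K ∩ V(Z) ⊆ Aᵢ ∪ Aⱼ. (1)

Consider the signatures Bᵢ′ = Bᵢ △ δ(K) and Bⱼ′ = Bⱼ △ δ(K). Since δ(K) ⊆ Bᵢ ∪ Bⱼ, no edge lies in more of Bᵢ′, Bⱼ′ than of Bᵢ, Bⱼ. Thus |Bᵢ′ − Z| + |Bⱼ′ − Z| ≤ 2k, and so |Bᵢ′ − Z| = k.

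As τ(G) > k, the signature Bᵢ′ = Σ △ δ(Uᵢ △ K) must contain an edge of Z. Hence K ∩ V(Z) ≠ Aᵢ, and by (1), K meets Aⱼ. Let Qᵢ be a shortest path from Aᵢ to Aⱼ in G∖(Bᵢ ∪ Bⱼ). By (1), it meets V(Z) only at its ends.

This defines Q₁, Q₂ and Q₃. Both Qᵢ₋₁ and Qᵢ avoid Bᵢ, so their odd edges are exactly their edges in δ(Uᵢ). In particular Qᵢ is odd, as it has just one end in Uᵢ.

Contract the interior of each Zᵢ to a vertex sᵢ. In Qᵢ₋₁ ∪ Qᵢ this can identify only the two ends in Aᵢ, both of which are in Uᵢ. So the odd edges of this union still form a cut of it, and the union is bipartite.

Apply Lemma 4.1 to Q₁ ∪ Q₂ ∪ Q₃, which avoids x and y. We obtain a triangle of odd edges on s₁, s₂, s₃, while the six edges xsᵢ and ysᵢ remain even. Adding an odd edge xy and re-signing at {x,y} gives odd-K₅. ∎

*Proof of Theorem 1.3.* Choose a counterexample G with |V(G)| minimum and, subject to that, with ν(G) minimum. Put k = ν(G) − 1.

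**4.3.** *We may assume that G has an edge e with distinct ends x and y such that G∖e contains k odd circuits and three (x,y)-paths P₁, P₂, P₃, all pairwise edge-disjoint, with each Pᵢ ∪ {e} odd.*

*Proof.* Some edge e = xy is not a loop, since otherwise ν(G) = |Σ| = τ(G). Re-sign so that e is even. As G/e is Eulerian and has fewer vertices,

ν(G/e) = τ(G/e) ≥ τ(G) > ν(G).

Each odd circuit of G/e is an odd circuit of G, or becomes one when e is added. Hence adding sufficiently many copies of e to G increases ν.

If adding two copies leaves ν unchanged, the result is again a counterexample with the same |V| and ν, because τ does not decrease. So we may assume that adding two copies e′, e″ increases ν. In an Eulerian signed graph, ν ≡ |Σ| (mod 2), since the edges left over by a maximum packing decompose into even circuits. The enlarged graph therefore has k + 3 edge-disjoint odd circuits.

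Each of these circuits contains at most one of e, e′, e″. If at most two of them contained one, then by discarding one circuit and renaming the copies we would obtain k + 2 edge-disjoint odd circuits in G. So exactly three of them do, and the claim follows. ∎

Put G₀ = G∖e and H = P₁ ∪ P₂ ∪ P₃. Call a set A ⊆ E(H) *large* if τ(G₀∖A) ≤ k. Supersets of large sets are large, and ∅ is not large, since τ(G₀) ≥ τ(G) − 1 > k. Every signature of G₀ meets the k circuits of 4.3, which gives the next statement.

**4.4.** *Every signature B of G₀ has at least k edges outside H. In particular, if A ⊆ E(H) and |B − A| ≤ k, then B ∩ E(H) ⊆ A.*

**4.5.** *Every (x,y)-path of H is large, and G can be re-signed so that e is odd and all edges of H are even.*

*Proof.* Let P be an (x,y)-path of H for which P ∪ {e} is odd. Then G₀∖P is Eulerian and ν(G₀∖P) ≤ ν(G) − 1 = k. By the choice of G we have τ(G₀∖P) ≤ k, so P is large.

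In particular each Pᵢ is large. By 4.4, some signature avoids the other two of P₁, P₂, P₃, so the union of those two is bipartite. Consequently, for each vertex v of H, the parity of Pᵢ[x,v] is the same for all Pᵢ that contain v. Re-sign at the set of vertices for which this parity is odd. Then all edges of H are even, and hence e is odd. The first paragraph now applies to every (x,y)-path of H. ∎

Re-sign as in 4.5, and let D, F, Z₁, Z₂, Z₃ be given by Lemma 3.1. Put G′ = G₀∖D/F and Z = Z₁ ∪ Z₂ ∪ Z₃. The Zᵢ are internally disjoint (x,y)-paths of even edges in G′. We check the remaining hypotheses of Lemma 4.2.

- Since D is not large, τ(G′) ≥ τ(G₀∖D) > k.
- By 4.4, τ(G′∖Z) ≥ τ(G₀∖(D ∪ Z)) ≥ k.
- Since D ∪ Zᵢ is large, G₀ has a signature B with |B − (D ∪ Zᵢ)| ≤ k. By 4.4, B avoids F. So B − D is a signature of G′, and τ(G′∖Zᵢ) ≤ k.

By Lemma 4.2, G′ together with the odd edge e has an odd-K₅ minor. But this signed graph is the minor G∖D/F of G, a contradiction. ∎

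*Proof of Theorem 1.2.* Suppose that G has no odd-K₅ minor and that w is Eulerian. Replace each edge e by w_e copies and apply Theorem 1.3. This gives a signature B of G and a list of w(B) odd circuits that uses each edge e at most w_e times. These are integral solutions of (P) and (D) with equal values, so both are optimal.

Conversely, suppose that G has an odd-K₅ minor. After re-signing, there is a set F of even edges and a set M of ten odd edges such that M forms a K₅ in G/F. Each component of (V(G), F) contains either four or none of the twenty ends of the edges in M, counted with multiplicity. Join these ends in pairs by paths in F, and let J be the symmetric difference of those paths. Then M ∪ J has even degree at every vertex. So the capacities w that equal 1 on M, 5 on J, 4 on F − J, and 0 elsewhere are Eulerian.

Every odd circuit in M ∪ F contains at least three edges of M, so the common optimal value of (P) and (D) is at most 10/3. On the other hand, a cover either meets F, or meets all odd circuits of the K₅. In the second case it has at least four edges in M, because a bipartite subgraph of K₅ has at most six edges. Thus every cover has weight at least 4. Hence (P) has no integral optimal solution, and G is not evenly bipartite. ∎
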